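# Expected Sensitivity of Probabilistic Loops from Ranking Supermartingales: Polynomial Coefficients and an Exact Expansion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected sensitivity bounds how the expected output of a probabilistic program changes with its input. For loops with a random, input-dependent number of iterations, Wang, Fu, Chatterjee, Deng and Xu prove linear sensitivity from a ranking supermartingale (RSM). They assume a non-expansive body, obtain an exponentially large coefficient, and leave the expansive case open. Under their hypotheses we obtain a polynomial coefficient that bounds the Kantorovich distance between outputs. It is optimal within a factor of 18 in an explicit parameter range. We then allow a Lipschitz constant $L>1$ and keep their other hypotheses. If the RSM has drift $\epsilon$ and differences at most $c$, local linear sensitivity is guaranteed exactly when $L\le L_*=c/\sqrt{c^2-\epsilon^2}$. Beyond this threshold the optimal Hölder exponent is $\ln L_*/\ln L$. For affine loops with suitably regular noise, non-expansiveness can be replaced by stabilizability, which gives global linear sensitivity for arbitrarily large $L$. Under the usual side condition on outputs, local Hölder sensitivity extends to sequences of expansive loops.

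## 1 Introduction

*Program sensitivity.* A program is linearly sensitive if its output is a Lipschitz function of its input. For probabilistic programs one compares expected outputs or output distributions. Such bounds underlie the robustness of numerical code and the stability of learning algorithms.

*Probabilistic loops.* When the number of iterations depends on the input, two nearby executions may stop at different times. An analysis must bound both the probability and the cost of this event.

*Previous results.* Relational logics [1, 2, 4] bound sensitivity through invariants on pairs of executions. Wang et al. [14] use a certificate for a single execution, an RSM with drift $\epsilon$ and difference bound $c$. Assuming bounded updates and a Lipschitz RSM, they prove three results:

- Non-expansive loops are affine-sensitive.
- Non-expansive loops are linear-sensitive if, in addition, the probability that exactly one execution exits in an iteration is linearly bounded by their distance. The coefficient in their proof is at least $(2c/\epsilon-1)^{2c/\epsilon}$ in the max norm.
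- Expansive loops with $L<\exp(3\epsilon^2/8c^2)$ are locally affine-sensitive.

They leave open tight coefficients, linear sensitivity of expansive loops, and composition of expansive loops. To our knowledge, later work has not settled these questions.

*Our contributions.*

1. For non-expansive loops we replace the exponential coefficient by a polynomial one and strengthen the conclusion to Kantorovich distance (Theorem 5.2). We give lower bounds that match up to a constant factor in an explicit parameter range (Proposition 5.3).
2. For expansive loops satisfying the remaining hypotheses of [14], we find the exact threshold $L_*$ for local linear sensitivity and the exact Hölder exponent beyond it. The underlying theorem needs no continuity of the RSM. It also admits geometrically growing updates and conditional branches on which nearby executions rarely disagree (Theorem 6.4, Proposition 6.6).
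3. For stabilizable affine loops with suitably regular noise, we remove non-expansiveness from the global linear-sensitivity theorem of [14] (Theorem 6.8).
4. We prove local Hölder sensitivity for sequences of expansive loops, provided each loop's outputs satisfy the next guard (Theorem 7.1).

*Technical contribution.* Two executions can stop at different times only when one of them is close to termination. We bound the time spent there by a concave function of the RSM, and by a difference of two exponentials in the expansive case. For affine loops we shift the noise of one execution to cancel the expansion.

*Limitation.* Our lower bounds are worst-case over loops with given certificate parameters. For general expansive loops our bounds are local, which Proposition 6.6 shows is unavoidable. Conditional branches that test noise-free quantities are generally not covered.

## 2 Probabilistic Programs

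We use the model and terminology of [14].

**Simple While Loops.** A simple while loop $Q$ has the form **while** $\Phi$ **do** $P$ **od**, where $P$ is loop-free. Valuations are vectors $b\in\mathbb R^m$, and $G$ is the Borel set of valuations satisfying $\Phi$.

*Update functions.* One iteration maps $b$ to $F(b,\xi)$, where $F$ is Borel. The random element $\xi=(\ell,r)$ consists of the outcomes $\ell$ of the probabilistic branches and the vector $r$ of sampled values. All these choices are independent. "For all $\xi$" refers to a fixed Borel set of probability one.

*Runs.* Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. The run from $b_0=b$ has $b_{n+1}=F(b_n,\xi_{n+1})$ if $b_n\in G$, and $b_{n+1}=b_n$ otherwise. Its termination time is $T=\min\{n:b_n\notin G\}$, and its output is $b_T$.

*Metrics.* We fix a metric with $D_1\|b-b'\|_\infty\le\mathfrak d(b,b')\le D_2\|b-b'\|_\infty$ for constants $D_1,D_2>0$. Throughout, $\delta=\mathfrak d(b,b')$ and $\delta_n=\mathfrak d(b_n,b_n')$.

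**Definition 2.1 (RSM-maps [14]).** A Borel function $\eta:\mathbb R^m\to\mathbb R$ is an *RSM-map* with parameters $\epsilon>0$ and $K\le0$ if, for all $b\in G$ and all $\xi$:

- (A1) $\eta(b)\ge0$;
- (A2) $F(b,\xi)\notin G$ implies $K\le\eta(F(b,\xi))\le0$;
- (A3) $\mathbb E\,\eta(F(b,\xi))\le\eta(b)-\epsilon$.

It is *difference-bounded* if also

- (A4) $|\eta(F(b,\xi))-\eta(b)|\le c$.

**Definition 2.2 (Continuity conditions [14]).** For all $b,b'\in G$ and all $\xi$:

- (B1) *Lipschitz body:* $\mathfrak d(F(b,\xi),F(b',\xi))\le L\delta$;
- (B2) *bounded update:* $\mathfrak d(b,F(b,\xi))\le d$;
- (B3) *RSM-continuity:* $\eta$ is $M$-Lipschitz on $\mathbb R^m$;
- (B4) *continuity in next-step termination:* $\mathbb P(F(b,\xi)\in G,\ F(b',\xi)\notin G)\le L'\delta$.

The loop is *non-expansive* if (B1) holds with $L=1$. In [14], (B4) is required for each $\ell$ separately. We need only this averaged form.

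## 3 Expected Sensitivity of Probabilistic Programs

**Definition 3.1 (Sensitivity).** The Kantorovich distance between the outputs from $b$ and $b'$ is
$$W(b,b')=\sup\bigl\{|\mathbb E_bf(b_T)-\mathbb E_{b'}f(b'_{T'})| : f\text{ is 1-Lipschitz for }\mathfrak d\bigr\}.$$
A program is *affine-sensitive* over $U$ if $W\le A\delta+B$ on $U\times U$ for constants $A,B$. It is *$\alpha$-Hölder-sensitive* if $W\le A\delta^\alpha$, and *linear-sensitive* if this holds with $\alpha=1$.

The definition in [14] compares only the means of individual variables $z$. Taking $f(x)=D_1x[z]$ shows that our upper bounds imply theirs, with coefficients divided by $D_1$. All our lower bounds concern the mean of a single variable, in the max norm.

Let $\operatorname{len}(b)=\mathbb E_b\sum_{n<T}\mathfrak d(b_n,b_{n+1})$, which is zero outside $G$. Our proofs show that it is finite, so outputs are integrable.

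**Lemma 3.2.** *Suppose two almost surely terminating runs are adapted to one filtration, and that each follows the transition law of $Q$ conditionally on the joint past. For every finite stopping time $\tau$,*
$$W(b,b')\le\mathbb E\bigl[\delta_\tau+\operatorname{len}(b_\tau)+\operatorname{len}(b'_\tau)\bigr].$$

*Proof.* We have $W\le\mathbb E\,\mathfrak d(b_T,b'_{T'})$. The distance between the outputs is at most $\delta_\tau$ plus the lengths of the two paths after time $\tau$. Apply the strong Markov property to each path. ∎

## 4 Motivating Examples

**Example 4.1 (Continuous mini-roulette [14]).** The guard is $x\ge1$. With probabilities $\frac6{65},\frac4{65},\frac3{65},\frac2{65},\frac1{65}$, the variable $x$ gains a uniform sample from $[1,2],[2,3],[3,4],[4,5],[8,9]$ and the reward $w$ gains $2,3,4,5,6$, respectively. Otherwise $x$ loses a uniform sample from $[1,2]$. This loop is known to be linear-sensitive, but the known coefficient is too large to use.

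**Example 4.2 (Gaussian walk).** With standard normal $r$, the following loop violates (B2).

```
while x ≥ 0 do x := x − 1 + r; n := n + 1 od
```

**Example 4.3 (An unstable system).** Let $r$ be uniform on $[-4,4]$.

```
while −1 ≤ x + y ≤ 1 and −1 ≤ y ≤ 1 do
  (x, y) := (100·x + y, 100·y + r); n := n + 1
od
```

Here $L\ge100$ in every norm, and only one variable receives noise.

## 5 Proving Expected Sensitivity for Non-expansive Loops

We first show that the expected time spent near termination is bounded independently of the input.

**Lemma 5.1.** *Let $\eta$ be an RSM-map and let $g:[0,\infty)\to[0,\infty)$ be non-increasing. For $b\in G$,*
$$\mathbb E_b\sum_{n<T}g(\eta(b_n))\le\frac1\epsilon\Bigl(|K|\,g(0)+\int_0^{\eta(b)}g\Bigr).$$

*Proof.* Extend $g$ by $g(0)$ to negative arguments and put $H(t)=\int_K^tg$. Then $H$ is concave, non-decreasing, and non-negative on $[K,\infty)$. For $x\in G$, Jensen's inequality and (A3) give
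$$\mathbb E H(\eta(F(x,\xi)))\le H(\eta(x)-\epsilon)\le H(\eta(x))-\epsilon\, g(\eta(x)).$$
Sum this along the run up to time $\min(T,N)$, use $H(\eta(b_n))\ge0$, and let $N\to\infty$. ∎

The case $g=1$ is the usual bound $\mathbb E_bT\le(\eta(b)+|K|)/\epsilon$.

**Theorem 5.2.** *Let $Q$ be non-expansive and have an RSM-map satisfying (B3). Suppose $\mathbb E\,\mathfrak d(b,F(b,\xi))\le d$ for all $b\in G$. Then the following hold over all of $G$.*

*(a) $W(b,b')\le(1+dM/\epsilon)\,\delta+d|K|/\epsilon$.*

*(b) Suppose that some non-increasing integrable $g$ satisfies*
$$\mathbb P(F(b,\xi)\in G,\ F(b',\xi)\notin G)\le g(\eta(b'))\,\delta\quad\text{for all }b,b'\in G.\tag{1}$$
*Then $Q$ is linear-sensitive with*
$$A=1+\frac{dM}\epsilon+\frac{2d|K|}{\epsilon^2}\Bigl(|K|g(0)+\int_0^\infty g\Bigr).$$

*(c) In particular, under (A4) and (B4), $Q$ is linear-sensitive with*
$$A=1+\frac{dM}{\epsilon}+\frac{2L'd\,|K|\,(|K|+c)}{\epsilon^2}.$$

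*Proof.* As in [14], drive both runs with the same samples and let $\tau=\min(T,T')$. Then $\delta_n\le\delta$ for $n\le\tau$.

If $T\ne T'$, one valuation $x$ at time $\tau$ lies in $G$, and the other has $\eta\le0$ by (A2). Hence $\eta(x)\le M\delta$, and
$$\operatorname{len}(x)\le d\,\mathbb E_xT\le d(M\delta+|K|)/\epsilon.$$
Lemma 3.2 gives
$$W(b,b')\le\Bigl(1+\frac{dM}\epsilon\Bigr)\delta+\frac{d|K|}\epsilon\,\mathbb P(T\ne T'),\tag{2}$$
which proves (a).

For (b), apply (1) at each time $n<\tau$, and then Lemma 5.1:
$$\mathbb P(T'<T)\le\delta\,\mathbb E\sum_{n<T'}g(\eta(b'_n))\le\frac\delta\epsilon\Bigl(|K|g(0)+\int_0^\infty g\Bigr).$$
The same bound holds for $\mathbb P(T<T')$. Substitute both into (2).

For (c), conditions (A2) and (A4) prevent an exit from $b'$ when $\eta(b')>c$. So (1) holds with $g=L'\mathbf 1_{[0,c]}$. ∎

Part (a) halves both coefficients of the affine bound in [14]. No further gain is possible there, and part (c) has the right order.

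**Proposition 5.3.** *There are non-expansive loops satisfying (A1)–(A4), (B2) and (B3) with the following properties.*

*(i) For any parameters with $\epsilon\le|K|\le Md$, there is such a loop for which every affine bound over $G$ has $A\ge1+dM/\epsilon$ and $B\ge d|K|/\epsilon$.*

*(ii) For $M=1$, $K=-c$, $2\epsilon\le c\le d$ and $L'\ge4\epsilon/c^2$, there is such a loop satisfying (B4) whose best linear coefficient is at least $1/18$ of that in Theorem 5.2(c).*

*Proof Sketch.* We use walks that usually stay still and occasionally jump toward the exit. A small change of input can then force a long wait for one more jump. Appendix A gives the full proof. ∎

## 6 Proving Expected Sensitivity for Expansive Loops

We first determine how much expansion an RSM can tolerate. We then show that affine loops can exceed this limit.

### 6.1 The Exact Threshold

The next two definitions weaken (B2) and the pair (B1), (B4).

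**Definition 6.1 ($\Gamma$-bounded update).** For $\Gamma\ge1$, the loop has *$\Gamma$-bounded update* if some Borel $\rho:G\to[1,\infty)$ satisfies, for all $b\in G$ and all $\xi$:

- $\mathfrak d(b,F(b,\xi))\le\rho(b)$;
- $\rho(F(b,\xi))\le\Gamma\rho(b)$ whenever $F(b,\xi)\in G$.

**Definition 6.2 (Pairing).** An *$(L,\lambda)$-pairing* is a probability kernel that assigns to $b,b'\in G$ a coupling $(Y,Y')$ of $F(b,\xi)$ and $F(b',\xi)$. With probability at least $1-\lambda\delta$, it must satisfy
$$\mathfrak d(Y,Y')\le L\delta\quad\text{and}\quad(Y\in G\iff Y'\in G).\tag{3}$$

Condition (B2) gives $1$-bounded update with $\rho=\max(1,d)$. Under (B1) and (B4), sharing the samples gives an $(L,2L')$-pairing.

**Remark (Conditional branches).** Sharing the samples also gives a pairing for some bodies with conditionals. It suffices that each control path is $L$-Lipschitz, and that the executions differ in path or in guard value with probability at most $\lambda\delta$.

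For a difference-bounded RSM-map, put $a=\epsilon/c\in(0,1]$ and define
$$L_*=\frac1{\sqrt{1-a^2}},\qquad h(b)=1+\frac{\eta(b)}c,\qquad s_z=\frac{(1+a)z}{1+\sqrt{1-(1-a^2)z^2}}$$
for real $z$ with $1\le z\le L_*$. We set $L_*=\infty$ when $a=1$. The map $z\mapsto s_z$ is strictly increasing, $s_1=1$, and the quadratic formula gives
$$\frac{1-a}2\,s_z+\frac{1+a}2\,s_z^{-1}=\frac1z.\tag{4}$$

**Lemma 6.3.** *For a difference-bounded RSM-map, $b\in G$, and $1\le y<z\le L_*$,*
$$\mathbb E_b\sum_{n<T}z^n s_y^{h(b_n)}\le\frac{s_z^{h(b)}-s_y^{h(b)}}{z/y-1}.$$

*Proof.* The power series of $\psi(t)=s_z^t-s_y^t$ has non-negative coefficients. So $\psi$ is non-negative, non-decreasing and convex on $[0,\infty)$.

Let $x\in G$ and $t=h(x)\ge1$. Then $h(F(x,\xi))$ lies in $[t-1,t+1]$ and has mean at most $t-a$. Bounding $\psi$ by its chord on this interval and using (4),
$$z\,\mathbb E\psi(h(F(x,\xi)))\le z\Bigl(\tfrac{1-a}2\psi(t+1)+\tfrac{1+a}2\psi(t-1)\Bigr)=\psi(t)-(z/y-1)s_y^t.$$
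Apply this at $x=b_n$, multiply by $z^n$, and sum up to time $\min(T,N)$. Use $\psi\ge0$ and let $N\to\infty$. ∎

**Theorem 6.4.** *Suppose $Q$ has a difference-bounded RSM-map, $\Gamma$-bounded update, and an $(L,\lambda)$-pairing with $L>1$. Let $\alpha\in(0,1]$ satisfy*
$$\Lambda:=L^\alpha\,\Gamma\le L_*.$$
*Then for all $b,b'\in G$,*
$$W(b,b')\le\delta+C\,\delta^\alpha\,\bigl(\rho(b)+\rho(b')\bigr)\bigl(s_\Lambda^{h(b)}+s_\Lambda^{h(b')}\bigr).$$
*With $\mu=\Gamma L^{\alpha/2}$ and $C_1=1+\Gamma s_\mu/(\mu-1)$, one can take*
$$C=\frac{(L-1)^\alpha+C_1\lambda^\alpha}{L^{\alpha/2}-1}.$$

*Proof Sketch.* Follow the pairing until it fails or both runs stop. A failure in the iteration after time $n$ has probability at most $(\lambda L^n\delta)^\alpha$. Its cost is of order $\Gamma^n(s_\mu^{h(b_n)}+s_\mu^{h(b_n')})$. Lemma 6.3 sums these contributions, even when $\Lambda=L_*$. Appendix B gives the full proof. ∎

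**Corollary 6.5.** *Assume (A1)–(A4), (B4), and (B1) with $L>1$. Let $U\subseteq G$ be a bounded set on which $\eta$ is bounded.*

*(a) Under (B2), $Q$ is linear-sensitive over $U$ if $L\le L_*$. Otherwise it is Hölder-sensitive over $U$ with exponent $\ln L_*/\ln L$.*

*(b) If (B2) is known only at one valuation $o\in G$, then $Q$ is linear-sensitive over $U$ whenever $L^2\le L_*$.*

*Proof.* For (a), apply Theorem 6.4 with $\Gamma=1$. For (b), we have $\mathfrak d(F(b,\xi),o)\le L\,\mathfrak d(b,o)+d$. Hence
$$\rho(b)=(L+1)\Bigl(\mathfrak d(b,o)+\frac d{L-1}+1\Bigr)$$
witnesses $L$-bounded update, and the theorem applies with $\alpha=1$. ∎

Since $L_*\ge\exp(a^2/2)$, the range in (a) strictly contains the range $L<\exp(3a^2/8)$ in which [14] obtains an affine bound. The next result shows that it cannot be enlarged.

**Proposition 6.6.** *Let $0<\epsilon<c$, $L>1$, $1\le\Gamma\le L$ and $\Gamma<L_*$. Let $\beta$ satisfy $L^\beta\Gamma>L_*$. There is a loop with a difference-bounded linear RSM-map with parameters $\epsilon,c$, with $\Gamma$-bounded update, and with an $(L,\lambda)$-pairing for some $\lambda$, such that*
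$$\limsup_{b'\to b,\ b'\in G}W(b,b')/\delta^\beta=\infty\quad\text{for some }b\in G.$$
*For $\Gamma=1$, the loop can be chosen to satisfy all of (A1)–(A4) and (B1)–(B4). That loop is not linear-sensitive over the whole of $G$, whatever the value of $L>1$.*

*Proof Sketch.* Termination is controlled by a walk with steps close to $\pm c$, which survives $n$ iterations with probability roughly $L_*^{-n}$. Meanwhile a second variable grows from $L^{-n}$ to $1$. Appendix B gives the full proof. ∎

### 6.2 Affine Loops with Arbitrary Expansion

**Definition 6.7 (Regular affine loops).** A loop is *regular affine* if:

1. $F(b,(\ell,r))=\mathbf Bb+\mathbf Cr+\mathbf c_\ell$, with $\mathbf B,\mathbf C$ independent of $\ell$;
2. each sampling variable has a density of bounded variation, such as a uniform density;
3. $\Phi=\Psi\wedge I$, where $I$ holds after every iteration started in $G$, and $\Psi$ is a finite Boolean combination of inequalities $u^{\mathrm T}b\le v$ with $u^{\mathrm T}\mathbf C\ne0$.

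Let $R$ be the span of the columns of $\mathbf C,\mathbf{BC},\mathbf B^2\mathbf C,\dots$, which are the directions reached by the noise. Let $\sigma$ be the spectral radius of the map induced by $\mathbf B$ on $\mathbb R^m/R$, with $\sigma=0$ if $R=\mathbb R^m$. The pair $(\mathbf B,\mathbf C)$ is *stabilizable* if $\sigma<1$. A linear map is *power-bounded* if its powers have bounded norms.

**Theorem 6.8.** *Let $Q$ be a regular affine loop satisfying (A1)–(A4), (B2) and (B3).*

*(a) If $\alpha\in(0,1]$ and $\sigma^\alpha<L_*$, then $Q$ is $\alpha$-Hölder-sensitive over every bounded subset of $G$.*

*(b) If $\sigma<L_*$, then $Q$ is linear-sensitive over all of $G$, except possibly when $\mathbf B$ is power-bounded on $R$ but not on $\mathbb R^m$.*

*(c) If $(\mathbf B,\mathbf C)$ is stabilizable, then $Q$ is linear-sensitive over all of $G$.*

*Proof Sketch.* Shifting one execution's noise by a linear function of $b'-b$ gives a pairing for every $L>\sigma$. For the global statements there are two cases. If $\mathbf B$ is power-bounded, Theorem 5.2 applies in a suitable norm. If $\mathbf B$ is not power-bounded on $R$, then bounded update forces $\eta$ to be bounded on $G$, and Theorem 6.4 becomes global. Appendix C gives the full proof. ∎

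**Remark (The exception is needed).** Take the guard $x\ge0\wedge0\le v\le1$ and the body $x:=x-v-r;\ n:=n+1$, with $r$ uniform on $[1,2]$. The hypotheses hold with $\eta=x$ and $\sigma=1$. Wald's identity gives $x\le(v+\frac32)\mathbb ET\le x+3$. So the effect on $\mathbb ET$ of any fixed change in $v$ is unbounded in $x$.

**Summary of Prerequisites.** Every row assumes (A1)–(A4).

| Loop | Further prerequisites | Sensitivity | Result |
|---|---|---|---|
| $L=1$ | (B1)–(B4) | global, linear | Theorem 5.2 |
| $1<L\le L_*$ | (B1), (B2), (B4) | local, linear | Corollary 6.5 |
| $L>L_*$ | (B1), (B2), (B4) | local, exponent $\ln L_*/\ln L$ | Corollary 6.5 |
| regular affine, any $L$ | (B2), (B3), stabilizable | global, linear | Theorem 6.8 |

## 7 Sequential Composition of Loops

Let $Q=Q_1;\dots;Q_N$, and index each loop's data by $i$. We use the side condition of [4, 14]: for $i<N$, every output of $Q_i$ from an input in $G_i$ lies in $G_{i+1}$.

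**Theorem 7.1.** *Assume the side condition.*

*(a) If each $Q_i$ is linear-sensitive over $G_i$ with coefficient $A_i$, then $Q$ is linear-sensitive over $G_1$ with coefficient $\prod_iA_i$.*

*(b) Suppose each $Q_i$ satisfies (A1)–(A4), (B2) and (B3), and has an $(L,\lambda)$-pairing with $L>1$. For $i=N,\dots,1$ define*
$$e_i=d_i\sum_{j>i}\kappa_jM_j,\qquad\kappa_i=\frac{1+e_i}{\epsilon_i}.$$
*Put $\hat c=\max_i(2\kappa_ic_i+e_i)$ and $\hat L=\hat c/\sqrt{\hat c^2-1}$. Then $Q$ is Hölder-sensitive with exponent $\min(1,\ln\hat L/\ln L)$ over every bounded subset of $G_1$.*

*Proof Sketch.* Part (a) holds because $W$ tests all Lipschitz functions. For (b), we merge the loops using a program counter and combine their RSM-maps with weights $\kappa_i$. Theorem 6.4 applies because it does not require a continuous body. Appendix D gives the full proof. ∎

Unlike the linear composition theorem of [14], part (a) does not need linear RSM-maps. It also does not need the later loops to be sensitive over the earlier guards.

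## 8 Case Studies

We return to the examples of Section 4, using the max norm.

**Mini-roulette.** The mean change of $x$ is $-53/130$. So $\eta=2.5(x-1)$ is an RSM-map with $\epsilon=1$, $K=-5$, $M=2.5$ and $c=22.5$, and we can take $d=9$. An exit requires $\eta\le5$, and (1) holds with $g=\mathbf 1_{[0,5]}$. Theorem 5.2(b) gives $A=923.5$. With the same parameters, the proof in [14] gives a coefficient of at least $44^{49}>10^{80}$.

**Gaussian walk.** Let $\eta=\max(x,-2)$. Since $\mathbb E\max(-1-r,0)<0.1$, this is an RSM-map with $\epsilon=0.9$, $K=-2$ and $M=1$. The mean update is at most $2$. Condition (1) holds with $g(t)=\varphi(\max(t-1,0))$, where $\varphi$ is the standard normal density. The loop is therefore linear-sensitive over its whole guard.

**The unstable system.** Let $\eta=1-\max(|x+y|,|y|)$. Since $\mathbb E|100y+r|\ge2$, condition (A3) holds with $\epsilon=1$. The other hypotheses of Theorem 6.8 follow because $\eta$ is Lipschitz, $G=\{\eta\ge0\}$, and $x,y$ are bounded on $G$. Here $R$ is the $(x,y)$-plane, $\sigma=1$, and $\mathbf B$ is not power-bounded on $R$. Theorem 6.8(b) gives global linear sensitivity, although $L\ge100$ and this certificate has $L_*<1.0001$.

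## 9 Related Work

PSense [10] computes sensitivity symbolically for programs with bounded loops. Moosbrugger, Müllner and Kovács [13] compute derivatives of moments with respect to parameters, as functions of the iteration count. Chatterjee et al. [5] use martingales to certify lower bounds on Kantorovich distance.

*Comparison with [14].* The model, conditions (A1)–(A4) and (B1)–(B4), and the use of RSM-continuity in (2) all come from that work. It also mentions the program-counter encoding used in Section 7. Its exponential coefficient arises from a recurrence over a partition of the guard, which Lemma 5.1 replaces.

*Comparison with relational logics.* Barthe et al. [4] introduced expectation couplings. Aguirre et al. [1] bound Kantorovich distances for programs with discrete sampling, with rules for asynchronous control flow. Avanzini et al. [2] give a quantitative relational logic with completeness results. These systems need a relational invariant for each loop. Our theorems derive the bound from an RSM and one-step conditions.

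*Origins of the techniques.* Rescaling a potential by a concave function is standard in drift analysis [12]. The chord bound and exponential supermartingales go back to Hoeffding [9] and Hajek [7]. The number $L_*$ is the classical critical base for exponential moments of the passage time of a biased $\pm c$ walk; see [11].

Regularity governed by decay versus expansion is familiar in discounted control [3, 8]. There the discount is the same for both executions, so they do not stop at different times. Shifting the noise to force contraction is the idea of asymptotic coupling [6], and we choose the shift by pole assignment [15].

## 10 Conclusion

Under the hypotheses of [14], we obtained a polynomial coefficient for non-expansive loops and the exact worst-case Hölder exponent for expansive loops. For regular affine loops, stabilizability can replace non-expansiveness. We do not know whether the threshold in Corollary 6.5(b) is optimal under (B1), or what the optimal exponent for compositions is.

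## References

1. A. Aguirre, G. Barthe, J. Hsu, B. L. Kaminski, J.-P. Katoen, C. Matheja. A pre-expectation calculus for probabilistic sensitivity. *PACMPL* 5 (POPL), 2021.
2. M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. A quantitative probabilistic relational Hoare logic. *PACMPL* 9 (POPL), 2025.
3. M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations.* Birkhäuser, 1997.
4. G. Barthe, T. Espitau, B. Grégoire, J. Hsu, P.-Y. Strub. Proving expected sensitivity of probabilistic programs. *PACMPL* 2 (POPL), 2018.
5. K. Chatterjee, E. K. Goharshady, P. Novotný, Đ. Žikelić. Equivalence and similarity refutation for probabilistic programs. arXiv:2404.03430, 2024.
6. M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probab. Theory Related Fields* 124, 2002.
7. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
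8. K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.* 62, 2005.
9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
10. Z. Huang, Z. Wang, S. Misailovic. PSense: Automatic sensitivity analysis for probabilistic programs. *ATVA*, 2018.
11. A. Iksanov, M. Meiners. Exponential moments of first passage times and related quantities for random walks. arXiv:1005.5260, 2010.
12. T. Kötzing. Theory of stochastic drift. arXiv:2406.14589, 2024.
13. M. Moosbrugger, J. Müllner, L. Kovács. Automated sensitivity analysis for probabilistic loops. *iFM*, 2023.
14. P. Wang, H. Fu, K. Chatterjee, Y. Deng, M. Xu. Proving expected sensitivity of probabilistic programs with randomized variable-dependent termination time. *PACMPL* 4 (POPL), 2020. arXiv:1902.04744.
15. W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control* 12, 1967.

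## A Proofs for Section 5

**Proof of Proposition 5.3.** Both parts use $\eta=Mx$ and the loop

```
while x ≥ 0 do x := x − r; w := w + d od
```

(i) Let $k=|K|/M$ and $q=\epsilon/|K|$. Let $r=k$ with probability $q$, and $r=0$ otherwise. The hypotheses hold with $c=|K|$. From $(x,w)\in G$, the expected final value of $w$ is
$$w+d(\lfloor x/k\rfloor+1)/q.$$
This function jumps by $d/q$ at $x=k$, so $B\ge d|K|/\epsilon$. Its values at $(jk,jk)$ and $(0,0)$ differ by $jk(1+dM/\epsilon)$. Letting $j\to\infty$ gives the bound on $A$.

(ii) Let $q=2\epsilon/c\le1$ and $\gamma=q/L'\le c/2$. Let $r$ be uniform on $[c-\gamma,c]$ with probability $q$, and zero otherwise. Then $\mathbb Er\ge qc/2=\epsilon$. For $x\ge x'\ge0$ we have $\mathbb P(x'<r\le x)\le(q/\gamma)(x-x')$, which is (B4). The remaining hypotheses are immediate.

Start from $x\in[c-\gamma,c]$. The run survives its first nonzero jump with probability $(x-c+\gamma)/\gamma$. It then lies in $[0,\gamma]$, and almost surely exits at the next nonzero jump. Hence
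$$\mathbb ET=\frac1q\Bigl(1+\frac{x-c+\gamma}\gamma\Bigr).$$
The expected final value of $w$ therefore has slope
$$S=\frac d{q\gamma}=\frac{L'dc^2}{4\epsilon^2}$$
in $x$. Since $S\ge d/\epsilon\ge1$, the coefficient in Theorem 5.2(c) is $1+d/\epsilon+16S\le18S$. ∎

## B Proofs for Section 6.1

**Proof of Theorem 6.4.** Note that $1\le\Gamma<\mu<\Lambda\le L_*$.

*Step 1: the remaining length.* Along a run from $x\in G$, the update after time $n$ has size at most $\Gamma^n\rho(x)$. Lemma 6.3 with $(y,z)=(1,\mu)$ gives
$$\operatorname{len}(x)\le\rho(x)\,\mathbb E_x\sum_{n<T}\mu^n\le\frac{\rho(x)s_\mu^{h(x)}}{\mu-1}.$$
A successor $x^+$ of $x$ either lies outside $G$, or satisfies $\rho(x^+)\le\Gamma\rho(x)$ and $h(x^+)\le h(x)+1$. In both cases,
$$\mathfrak d(x,x^+)+\operatorname{len}(x^+)\le C_1\,\rho(x)\,s_\mu^{h(x)}.\tag{5}$$

*Step 2: the joint runs.* Generate two runs from the pairing. Call an iteration *good* if it satisfies (3), and *bad* otherwise. Let $\tau\ge1$ be the first time at which a bad iteration has occurred or both runs have left $G$. After time $\tau$, use independent samples. Then $\tau\le\min(T,T')$, which is almost surely finite.

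Put $\bar\rho=\rho(b)+\rho(b')$ and $S_n=s_\mu^{h(b_n)}+s_\mu^{h(b'_n)}\ge1$. For $n<\tau$, both valuations lie in $G$, and
$$\delta_n\le L^n\delta,\qquad\rho(b_n)+\rho(b_n')\le\Gamma^n\bar\rho.$$
For $n<\tau$, let $X_n=\delta_{n+1}-\delta_n$ if iteration $n+1$ is good. If it is bad, let
$$X_n=\delta_{n+1}-\delta_n+\operatorname{len}(b_{n+1})+\operatorname{len}(b'_{n+1}).$$
When iteration $\tau$ is good, both remaining lengths are zero. So Lemma 3.2 gives
$$W(b,b')\le\delta+\mathbb E\sum_{n<\tau}X_n.\tag{6}$$

*Step 3: one iteration.* For a good iteration, the inequality $\min(u,v)\le u^\alpha v^{1-\alpha}$ yields
$$X_n\le\min\{(L-1)L^n\delta,\ \Gamma^n\bar\rho\}\le(L-1)^\alpha\delta^\alpha\Lambda^n\bar\rho.$$
For a bad iteration, (5) and the triangle inequality give $X_n\le C_1\Gamma^n\bar\rho S_n$. This bound depends only on the history $\mathcal F_n$ up to time $n$. Given $\mathcal F_n$, the iteration is bad with probability at most $\min(1,\lambda L^n\delta)\le(\lambda L^n\delta)^\alpha$. Hence, on $\{n<\tau\}$,
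$$\mathbb E[\max(X_n,0)\mid\mathcal F_n]\le\bigl((L-1)^\alpha+C_1\lambda^\alpha\bigr)\,\delta^\alpha\bar\rho\,\Lambda^nS_n.$$

*Step 4: summation.* Apply Lemma 6.3 with $(y,z)=(\mu,\Lambda)$ to each run:
$$\mathbb E\sum_{n<\tau}\Lambda^nS_n\le\frac{s_\Lambda^{h(b)}+s_\Lambda^{h(b')}}{L^{\alpha/2}-1}.$$
Together with Step 3 and (6), this proves the theorem. ∎

**Proof of Proposition 6.6.** For a large integer $j$, put
$$\gamma=\frac cj,\qquad p=\frac12\Bigl(1-\frac\epsilon{c-\gamma/2}\Bigr)>0.$$
Let $r$ be uniform on $[c-\gamma,c]$ with probability $p$ (an *up-step*), and uniform on $[-c,-c+\gamma]$ otherwise. Then $\mathbb Er=-\epsilon$, and the density of $r$ is at most $1/\gamma$. Let $r'$ be uniform on $[0,1)$, and consider

```
while x ≥ 0 and 0 ≤ u ≤ 1 and w ≥ 1 and 0 ≤ y ≤ w do
  x := x + r;  u := min(L·u, 1);  w := Γ·w;
  y := r';  if y < u then y := w else y := 0 fi
od
```

*The hypotheses.* Only the conjunct $x\ge0$ can fail, so $\eta=x$ satisfies (A1)–(A4). The function $\rho=(c+\Gamma)w$ witnesses $\Gamma$-bounded update.

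With shared samples, two executions take different branches with probability at most $L\delta$. They disagree on the guard with probability at most $\delta/\gamma$. Otherwise their distance is at most $L\delta$, because $\Gamma\le L$. This is an $(L,L+1/\gamma)$-pairing.

*The lower bound.* Group the iterations into blocks of length $t=2j-1$. A block has exactly $j$ up-steps with probability
$$\pi_j=\binom{t}{j}p^j(1-p)^{j-1}.$$
Such a block changes $x$ by at least $j(c-\gamma)-(j-1)c=0$. Within it, $x$ falls by at most $(j-1)c$.

As $j\to\infty$, we have $p\to(1-a)/2$, so $\pi_j^{1/t}\to\sqrt{1-a^2}=1/L_*$. Fix $j$ with $L^\beta\Gamma\pi_j^{1/t}>1$.

In the variable order $(x,u,w,y)$, compare $b=(jc,0,1,0)$ with $b'=(jc,L^{-it},1,0)$. From $b$, the output has $y=0$. From $b'$, the first $i$ blocks all have $j$ up-steps with probability $\pi_j^i$. On this event $T>it$, and the output has $u=1$ and $y\ge\Gamma^{it}$. Since $y$ is never negative,
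$$W(b,b')/\delta^\beta\ge\bigl(L^{\beta t}\Gamma^t\pi_j\bigr)^i\to\infty\qquad(i\to\infty).$$

*The case $\Gamma=1$.* Delete $w$, $y$ and the conditional, and use $u$ as the output. The same lower bound holds. The loop satisfies (B1)–(B4) with $d=\max(c,1)$, $M=1$ and $L'=1/\gamma$.

Every run from $(x,u)$ has $T\ge x/c$. So for $0<u\le L^{-x/c}$, the expected outputs from $(x,u)$ and $(x,0)$ differ by at least $L^{x/c}u$. No linear coefficient works for all $x$. ∎

## C Proofs for Section 6.2

We use the pole assignment theorem [15]. It states that if the columns of $\mathbf C,\mathbf{BC},\dots$ span a real $k$-dimensional space, then every real monic polynomial of degree $k$ is the characteristic polynomial of $\mathbf B+\mathbf{CJ}$ on that space, for some real $\mathbf J$.

**Proof of Theorem 6.8.** We may replace $\mathfrak d$ by any norm. This changes $W$, $\delta$, $d$ and $M$ by bounded factors, and it does not affect (A1)–(A4).

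*Step 1: a pairing for every $L>\sigma$.* Apply pole assignment on the $\mathbf B$-invariant space $R$, and extend $\mathbf J$ linearly to $\mathbb R^m$, so that $\mathbf B+\mathbf{CJ}$ is nilpotent on $R$. The induced map on $\mathbb R^m/R$ is unchanged. So $\mathbf B+\mathbf{CJ}$ has spectral radius $\sigma$, and we choose a norm in which its operator norm is at most $L$.

Let $f=\prod_if_i$ be the density of $r$, and put $q=\mathbf J(b'-b)$. Give both executions the same $\ell$. On the mass $\min\{f(r),f(r+q)\}\,\mathrm dr$, set $r'=r+q$, and couple the remaining masses independently. This coupling has the correct marginals and is Borel in $q$. The remaining mass is
$$\tfrac12\int|f(r+q)-f(r)|\,\mathrm dr\le\tfrac12\sum_i\operatorname{TV}(f_i)\,|q_i|=O(\delta),$$
where $\operatorname{TV}$ denotes the total variation of a function.

When $r'=r+q$, we have $Y'=Y+e$ for the deterministic vector $e=(\mathbf B+\mathbf{CJ})(b'-b)$, and $\|e\|\le L\delta$. Both successors satisfy $I$. If they disagree on $\Psi$, then one of its inequalities separates them, so $|u^{\mathrm T}Y-v|\le|u^{\mathrm T}e|$.

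Choose $i$ with $(u^{\mathrm T}\mathbf C)_i\ne0$, and condition on $\ell$ and the other samples. Since $f_i$ is bounded, $u^{\mathrm T}Y$ has a density bounded independently of $b$. The disagreement therefore has probability $O(\delta)$, uniformly in $b,b'$. We have constructed an $(L,\lambda)$-pairing for some $\lambda$. The same density estimate with $\mathbf J=0$ proves (B4).

For (a), choose $L>\max(1,\sigma)$ with $L^\alpha\le L_*$ and apply Theorem 6.4 with $\Gamma=1$. By (B3), $\eta$ is bounded on bounded sets.

*Step 2: if $\eta$ is unbounded on $G$, then $\mathbf B$ is power-bounded on $R$.* Fix a value $\ell$ of positive probability and two admissible sample vectors $r,\tilde r$. Given $N$, choose $b\in G$ with $\eta(b)>Nc$. By (A2) and (A4), every admissible sequence of choices keeps the run in $G$ through time $N$.

Let $b_n$ and $\tilde b_n$ be the runs from $b$ that use $(\ell,r)$ and $(\ell,\tilde r)$, respectively, in every iteration. For $n\le N+1$,
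$$b_n-\tilde b_n=\sum_{j<n}\mathbf B^j\mathbf C(r-\tilde r).$$
Consequently
$$\mathbf B^N\mathbf C(r-\tilde r)=(b_{N+1}-b_N)-(\tilde b_{N+1}-\tilde b_N),$$
and (B2) bounds the right side independently of $N$. The admissible sample vectors have positive Lebesgue measure, so their differences span the sample space. Hence $\sup_N\|\mathbf B^N\mathbf C\|<\infty$, and $\mathbf B$ is power-bounded on $R$.

*Step 3: the global statements.* For (b), first suppose $\mathbf B$ is not power-bounded on $R$. By Step 2, $\eta$ is bounded on $G$. Choose $L$ with $\max(1,\sigma)<L\le L_*$. Theorem 6.4 with $\alpha=\Gamma=1$ and constant $\rho$ gives one coefficient for all of $G$.

Now suppose $\mathbf B$ is power-bounded on $\mathbb R^m$. The loop is non-expansive in the norm $\sup_{j\ge0}\|\mathbf B^jx\|_\infty$, and it satisfies (B4) by Step 1. Theorem 5.2(c) applies. This proves (b).

For (c), use a basis adapted to $R$, in which
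$$\mathbf B=\begin{pmatrix}B_1&B_2\\0&B_3\end{pmatrix}.$$
Since $\sigma<1$, we have $\sum_j\|B_3^j\|<\infty$. If $B_1$ is power-bounded, then the upper right block $\sum_{j<n}B_1^{n-1-j}B_2B_3^j$ of $\mathbf B^n$ is bounded, so $\mathbf B$ is power-bounded. The exception in (b) therefore cannot occur. ∎

## D Proofs for Section 7

**Proof of Theorem 7.1.** (a) Let $f$ be 1-Lipschitz. Its expected value after $Q_N$ is an $A_N$-Lipschitz function $f_N$ on $G_N$. The formula $\inf_{y\in G_N}\{f_N(y)+A_N\mathfrak d(x,y)\}$ extends $f_N$ to $\mathbb R^m$ with the same constant. The extension agrees with $f_N$ on the outputs of $Q_{N-1}$. Repeat the argument for $Q_{N-1},\dots,Q_1$.

(b) Form a single loop on pairs $(i,b)$, with metric $|i-i'|+\mathfrak d(b,b')$. Its guard is $i\in\{1,\dots,N\}$ and $b\in G_i$. An iteration executes the body of $Q_i$, and increments $i$ if the result lies outside $G_i$. By the side condition, its output from $(1,b)$ is $N+1$ paired with the output of $Q$.

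Its updates are bounded by $1+\max_id_i$. It also has an $(L,\max(1,\lambda))$-pairing. For equal counters use the pairing of $Q_i$, whose good iterations keep the counters equal. For unequal counters the distance is at least $1$, so any coupling satisfies the definition.

It remains to construct an RSM-map. Put $H_{N+1}=0$ and
$$H_i(b)=\kappa_i(\eta_i(b)+c_i)+\sum_{j>i}\kappa_j(|\eta_j(b)|+c_j).$$
For $b\in G_i$ with successor $b^+$ under $Q_i$, we have $H_i(b)\ge0$ and
$$\mathbb EH_i(b^+)\le H_i(b)-\kappa_i\epsilon_i+e_i=H_i(b)-1,\qquad|H_i(b^+)-H_i(b)|\le\kappa_ic_i+e_i.$$
If $b^+\notin G_i$, then $-c_i\le\eta_i(b^+)\le0$, and $\eta_{i+1}(b^+)\ge0$ when $i<N$. Therefore
$$H_i(b^+)-H_{i+1}(b^+)=\kappa_i(\eta_i(b^+)+c_i)\in[0,\kappa_ic_i].$$
Thus $(i,b)\mapsto H_i(b)$, extended by zero to other values of $i$, is an RSM-map with drift $1$ and difference bound $\hat c$. By (B3) it is bounded on bounded sets. Theorem 6.4 with $\Gamma=1$ completes the proof. ∎
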